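# On the Hardness of Approximate Planning with Transition Look-Ahead: A Second Threshold at Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tabular Markov decision processes in which the agent sees, before each decision, the outcome of every action sequence of length $\ell$. Exact planning is known to be polynomial for $\ell\le1$ and NP-hard for $\ell\ge2$. We determine the complexity of *approximating* the optimal value at every fixed depth $\ell\ge2$, both for the discounted return (with the discount factor in binary) and for the average reward. At depth two, it is NP-hard to tell a value exponentially close to $0$ from one exponentially close to $1$. Yet an NP oracle suffices for a fully polynomial randomized approximation scheme. At every depth $\ell\ge3$, approximation is PSPACE-complete. The known dichotomy therefore becomes a trichotomy.

## 1 INTRODUCTION

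In reinforcement learning, an agent collects rewards in an environment described by a Markov decision process (MDP). When the model is known, optimizing the discounted return or the long-run average reward is a linear program. Its cost is polynomial in the size of the input, however long the effective horizon.

With *transition look-ahead*, the agent also learns where each sequence of $\ell$ actions would lead, as a driver might from live traffic reports. The forecast moves forward after every step. The problem is still an MDP, but its state includes the forecast and ranges over an exponentially large set.

**Related Work and Contribution.** Pla et al. (2025) proved that exact planning is polynomial for $\ell\le1$ and NP-hard for $\ell\ge2$. They asked whether even a constant-factor approximation is impossible. Pla et al. (2026) extended exact NP-hardness to every fixed discount factor $\gamma$. They also gave, for each fixed $\ell$, a randomized additive approximation scheme with running time polynomial in $1/(1-\gamma)$. That time is exponential when $\gamma$ is written in binary, as in the original problem, and the scheme does not cover the average reward. None of these results separates depth two from larger depths.

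We answer the question for the original problem, with upper bounds matching the lower bounds. Below, $N$ is the input length and $c\in(0,1)$ is any constant.

| Depth | Approximation within a factor $2^{N^c}$ | Upper bound |
|---|---|---|
| $\ell\le1$ (Pla et al., 2025) | polynomial | exact value in polynomial time |
| $\ell=2$ (Theorem 1) | NP-hard | factor $1\pm\varepsilon$ in randomized time $\mathrm{poly}(N,1/\varepsilon)$ with an NP oracle |
| $\ell\ge3$ (Theorem 2) | PSPACE-hard | error $2^{-k}$ in space $\mathrm{poly}(N,k)$ |

Other work on look-ahead treats different protocols. Merlis (2024) studies one-step look-ahead over a finite horizon. Lu et al. (2026) prove NP-completeness of open-loop planning when the prediction horizon is part of the input.

The earlier hardness proofs for fixed $\ell$ embed the subset-selection problem of Mehta et al. (2020). Ours use rare failures instead. Encoding quantified formulas in stochastic planning is classical (Papadimitriou and Tsitsiklis, 1987; Fried et al., 2013). The difficulty here is that the state is fully observed and every random outcome expires after $\ell$ steps, so there is no obvious place to store an assignment.

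Our upper bounds borrow several tools. At depth two we use the lower-bound protocol of Goldwasser and Sipser (1986) and an algorithm for succinct games (Cai, 2007; Fortnow et al., 2008). We also need stability under relative errors in probabilities. Classical bounds of this kind (O'Cinneide, 1993) lose a factor of the order of the number of states, which is exponential here, so we give a different argument. The polynomial-space algorithm combines the sampled tables and $\ell$-step extension of Pla et al. (2026) with variance reduction (Sidford et al., 2018).

## 2 PROBLEM FORMULATION

### 2.1 MDPs and evaluation criteria

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP with $n$ states, rewards in $[0,1]$ and initial state $s_0$. For $\gamma\in(0,1)$ put $\lambda=1-\gamma$. We normalize the discounted return as $\lambda\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$. The average reward is $\liminf_T\frac1T\mathbb E\sum_{t<T}r(s_t,a_t)$. Both lie in $[0,1]$.

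For the average reward we assume that $\mathcal M$ is *communicating*: each state can be reached from each other state with positive probability. The recurrence assumption of Pla et al. (2025) implies this, once states unreachable from $s_0$ are removed.

### 2.2 Look-ahead and the augmented MDP

We use the formulation of Pla et al. (2026). A random *table* $\Theta\in\Omega=\mathcal S^{\mathcal S\times\mathcal A}$ has independent entries $\Theta(s,a)\sim P(\cdot\mid s,a)$. The dynamics are $s_{t+1}=\Theta_t(s_t,a_t)$, with i.i.d. tables. At time $t$ the agent knows $\Theta_t,\dots,\Theta_{t+\ell-1}$.

In Pla et al. (2025) the agent sees only the *tree* of entries reachable from $s_t$. By induction on the horizon, optimal finite-horizon values depend on the tables only through this tree. The two formulations thus have the same optimal values, and we use both.

The augmented state space is $\mathcal X=\mathcal S\times\Omega^\ell$. For $x=(s,\Theta_1,\dots,\Theta_\ell)$ write $x^a=(\Theta_1(s,a),\Theta_2,\dots,\Theta_\ell)$. The optimal discounted value function $V^*:\mathcal X\to[0,1]$ is the fixed point of the $\gamma$-contraction

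$$(BV)(x)=\max_a\{\lambda r(s,a)+\gamma\,\mathbb E_\Theta V(x^a,\Theta)\}.\tag{1}$$

Let $v_\gamma=\mathbb E\,V^*(s_0,\Theta_1,\dots,\Theta_\ell)$, and let $g$ be the optimal average reward from the same initial distribution. *The value* means $v_\gamma$ or $g$, according to the criterion.

### 2.3 Decision problems

The depth $\ell$ is a constant. All numbers in the input, including $\gamma$, are rationals in binary.

**Definition 1 (Gap problem).** Fix $c\in(0,1)$.

*Instance:* an input of length $N$ whose value is either at least $1-2^{-N^c}$ or at most $2^{-N^c}$.

*Question:* which case holds?

Hardness for all $c<1$ implies hardness of approximation within every factor $2^{N^c}$, $c<1$, and within every constant additive error below $1/2$.

## 3 APPROXIMATE PLANNING WITH TWO STEPS OF LOOK-AHEAD

At depth two, approximation is equivalent to SAT under randomized polynomial-time Turing reductions.

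**Theorem 1 (Depth two).** *Let $\ell=2$. Under either criterion:*

*(i) For every $c\in(0,1)$ the gap problem is NP-hard, even if all rewards lie in $\{0,1\}$ and all transition probabilities are positive.*

*(ii) A randomized algorithm with an NP oracle computes the value within a factor $1\pm\varepsilon$, with probability at least $2/3$, in time $\mathrm{poly}(N,1/\varepsilon)$.*

*Proof sketch.* For (i), give the agent one action per edge of a graph, leading to a random endpoint. Each vertex has an exit, closed with a tiny probability $\delta$. The agent fails only if all the exits it can reach are closed. This has probability of order $\delta^K$, where $K$ is the size of a minimum vertex cover. Repeating the experiment and penalizing failures turns a unit change in $K$ into the stated gap.

For (ii), the Bellman equation reduces to a fixed-point equation for the laws of $n$ independent real random variables. We bend the value scale by a slightly convex or concave map. The resulting Jensen gap pays for rounding each law to polynomially many atoms, and for a relative error in every probability. This gives short lower and upper certificates that tolerate approximate counting. A game between the two kinds of certificate then locates the value. Full proofs are in Appendices S2 and S3. ∎

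## 4 APPROXIMATE PLANNING WITH THREE OR MORE STEPS OF LOOK-AHEAD

The independence used above fails at depth three, where two branches of the tree can merge and share later outcomes.

**Theorem 2 (Depth at least three).** *Fix $\ell\ge3$. Under either criterion:*

*(i) For every $c\in(0,1)$ the gap problem is PSPACE-hard, even if all rewards lie in $\{0,1\}$ and all transition probabilities are positive.*

*(ii) The value can be computed within $2^{-k}$ in space $\mathrm{poly}(N,k)$.*

*In particular, the gap problem is PSPACE-complete.*

*Proof sketch.* For (i), the random successors of the current state spell out a truth assignment, which is redrawn at every step. If two consecutive assignments differ, the agent sees an extra exit, and failure becomes less likely by a factor $\delta$. Along the likeliest ways to fail, the assignment is therefore copied from step to step. This supplies the memory needed to evaluate a quantified formula.

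For (ii), polynomially many sampled tables and tabulated values suffice to halve the error of any approximation of $V^*$. Hence $V^*$ has an exponentially accurate description of polynomial length. We enumerate descriptions and test their Bellman residuals. Full proofs are in Appendices S2 and S4. ∎

Thus Theorem 1(ii) cannot extend to depth three unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, which would collapse the polynomial hierarchy. The reductions have two further consequences.

**Proposition 3.** *Under the discounted criterion:*

*(a) Suppose a randomized algorithm executes a $1/5$-optimal policy in time $\mathrm{poly}(N)$ per step, including preprocessing. Then $\mathrm{NP}\subseteq\mathrm{BPP}$ if $\ell=2$, and $\mathrm{PSPACE}=\mathrm{BPP}$ if $\ell\ge3$.*

*(b) For every fixed rational $\gamma$, computing $v_\gamma$ within $2^{-k}$, with $k$ in unary, is #P-hard if $\ell=2$ and PSPACE-hard if $\ell\ge3$.*

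By (a), the dependence on $1/(1-\gamma)$ in Pla et al. (2026) cannot be made polylogarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By (b) and Toda's theorem, $1/\varepsilon$ in Theorem 1(ii) cannot be replaced by $\log(1/\varepsilon)$ unless the polynomial hierarchy collapses.

## 5 CONCLUSION AND FUTURE WORK

Approximate planning with transition look-ahead has two complexity thresholds. It is polynomial up to depth one, equivalent to NP under randomized reductions at depth two, and PSPACE-complete from depth three on.

Our upper bounds concern approximation and do not decide exact comparison with a threshold. They also leave out the average reward in non-communicating MDPs. Our hard instances use exponentially small probabilities and a growing number of actions. It would be useful to know which restrictions on the kernel allow efficient approximation over long horizons.

# Appendix

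## S1 Relating the two criteria

Let $p_{\min}$ be the least positive transition probability. Put $q=p_{\min}^{\,n(1+\ell|\mathcal A|)}$ and $\tau=2(n+\ell)/q$.

**Lemma S1.** *If $\mathcal M$ is communicating, then for every $\gamma$ the interval $[\min V^*,\max V^*]$ has length at most $\lambda\tau$ and contains both $v_\gamma$ and $g$.*

*Proof.* Let $x^*$ maximize $V^*$ among augmented states whose tables have positive probability. Since $V^*=B^\ell V^*$, we have $\max V^*\le\lambda\ell+V^*(x^*)$.

From any $x$, play $\ell$ fixed actions. Then try to follow a positive-probability path of length less than $n$ to the state component of $x^*$. The tables used on this path and the next $\ell$ tables are all fresh, so the attempt ends in $x^*$ with probability at least $q$. Repeated attempts hit $x^*$ in expected time at most $(n+\ell)/q$. Since $\gamma^t\ge1-\lambda t$, we get $V^*(x)\ge V^*(x^*)-\lambda(n+\ell)/q$. This bounds the length.

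The interval clearly contains $v_\gamma$. With $u=\gamma V^*/\lambda$, equation (1) reads

$$V^*(x)+u(x)=\max_a\{r(s,a)+\mathbb E_\Theta u(x^a,\Theta)\}.$$

Summing along trajectories shows that every policy has average reward at most $\max V^*$, and that the greedy policy has average reward at least $\min V^*$. ∎

As $\log\tau\le\mathrm{poly}(N)$, a discount factor with $\mathrm{poly}(N,k)$ bits approximates $g$ within $2^{-k}$.

If no positive reward is reachable, the value is $0$. Otherwise let $r_{\min}$ be the least positive reward. Heading for a positive reward, once or repeatedly, gives

$$v_\gamma\ge\lambda(\gamma p_{\min})^nr_{\min},\qquad g\ge p_{\min}^nr_{\min}/n.\tag{S1}$$

Both bounds are at least $2^{-\mathrm{poly}(N)}$. It therefore suffices to prove Theorems 1(ii) and 2(ii) for the discounted criterion.

## S2 Proof of Theorems 1(i) and 2(i)

### Step 1: An exposure game

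A *maze* is a finite set of states divided into layers $0,\dots,H$.

- Layer $0$ is a single state. Each layer $t\ge1$ contains a dead end $\bot_t$, and layer $H$ contains nothing else.
- Each state in layer $t<H$ has a list of *moves*, each a nonempty subset of layer $t+1$. The list always contains $\{\bot_{t+1}\}$, and a dead end has no other move.
- Some states other than dead ends are marked as *exits*.

A *realization* $\omega$ selects one element, the *outcome*, from each move. Let $\rho$ be the reciprocal of the number of realizations.

A *walker* starts in layer $0$. At its position $w_t$ in layer $t$, it chooses a move as a deterministic function of the outcomes of moves in layers at most $t+\ell-1$. It then goes to that move's outcome.

An exit in layer $u$ is *exposed* if it is reachable under $\omega$ from $w_{\max(0,u-\ell+1)}$. This holds in particular if it is reachable from a later position of the walker. Define

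$$\mathrm{score}=\max_{\text{walker}}\ \min_\omega\ \#\{\text{exposed exits}\}.$$

**Lemma S2.** *Given a maze and an integer $K$, deciding whether $\mathrm{score}\le K$ is NP-hard for $\ell=2$ and PSPACE-hard for each $\ell\ge3$.*

We omit dead ends when describing mazes. For $\ell=2$, let layer $1$ consist of the vertices of a graph, all marked as exits, and let $H=2$. Give the initial state one move $\{u,v\}$ for each edge. The exposed exits are exactly the outcomes of these moves. The score is therefore the size of a minimum vertex cover.

### Step 2: The maze for $\ell\ge3$

Take a formula $\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,\Phi$, where $\Phi$ is a nonempty CNF with no tautological clause. Put $D=\ell m$ and $H=D+3$. Let $t_j=\ell j-1$ if $z_j$ is existential, and $t_j=\ell j$ if it is universal.

1. **Spine.** Each layer $0,\dots,D$ has one spine state, with one exception. For existential $z_j$, layers $\ell(j-1)+1,\dots,\ell j-1$ hold two parallel branches, labelled $0$ and $1$. Singleton moves lead along the spine. The branches split after layer $\ell(j-1)$ and merge in layer $\ell j$.
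2. **Literals.** There is a state $(u,j,b)$ in layer $u$ for each $j\le m$, $b\in\{0,1\}$ and $t_j<u\le D+2$. These are the exits. For $u<D+2$, the state has the move $\{(u+1,j,b)\}$.
3. **Writes.** Each spine state in a layer $t\ge\ell j$ has the move $\{(t+1,j,0),(t+1,j,1)\}$. For existential $z_j$, the last state of branch $b$ has the move $\{(\ell j,j,b)\}$. In both cases we say that the state *writes* the bit of the outcome for $z_j$.
4. **Clauses.** Layer $D+1$ has one state per clause. The spine state in layer $D$ has one move consisting of all clause states. For each of its literals, a clause state has the move $\{(D+2,j,b)\}$, where $z_j=b$ falsifies that literal.

Let $K=\sum_j(D+2-t_j)$. This is the number of *pairs* $\{(u,j,0),(u,j,1)\}$.

**Completeness.** Suppose the formula is true. The walker stays on the spine through layer $D$ and selects branches by a winning existential strategy. It takes the value of a universal $z_j$ to be the bit written in layer $\ell j$, which it knows before any later branching. The first bits written along its path thus satisfy $\Phi$.

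Since $\ell\ge3$, every exit within two steps of a position of the walker is exposed. Each pair has an exposed member. For $u\le D+1$ it comes from the write at $w_{u-1}$. For $u=D+2$ it comes from the write at $w_D$ followed by a literal move.

If $w_t$ and $w_{t+1}$ write different bits for some $z_j$, then both $(t+2,j,0)$ and $(t+2,j,1)$ are two steps from $w_t$. Otherwise $w_D$ writes a satisfying assignment. The selected clause then has a true literal, say on $z_j$. Both $(D+2,j,0)$ and $(D+2,j,1)$ are two steps from $w_D$, one through the write and one through the clause. In either case some pair is fully exposed, so $\mathrm{score}\ge K+1$.

**Soundness.** Suppose the formula is false, and fix a walker. We construct $\omega$ and an assignment $z$ layer by layer. All moves in layers below $\ell$ are singletons. Once the outcomes in layers below $\ell j$ are fixed, the position $y_j=w_{\ell(j-1)+1}$ is determined. At that point we set $z_j$:

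- If $z_j$ is existential, it is the label of the branch containing $y_j$, or $0$ if $y_j$ is off the spine.
- If $z_j$ is universal, it is chosen by a winning universal strategy.

Every two-element write for $z_j$ lies in a layer at least $\ell j$. We give all of them the outcome with bit $z_j$. In layer $D$ we select a clause falsified by $z$.

An exposed exit $(u,j,b)$ is reachable from $w_{u-\ell+1}$, and hence from $y_j$, because $u\ge\ell j$. A path from $y_j$ can enter the literal states of $z_j$ only through a two-element write, the last state of the branch containing $y_j$, or the selected clause. Each gives the bit $z_j$, and literal moves preserve the bit. So at most one member of each pair is exposed, and $\mathrm{score}\le K$. This proves Lemma S2. ∎

### Step 3: MDP construction

Given a maze and $\delta,\beta\in(0,1)$, we build an MDP.

- Each move becomes an action whose successor is uniform on that move.
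- A deterministic corridor $c_1\to\dots\to c_\ell$ leads to layer $0$, and $s_0=c_1$.
- There is a deterministic safe lane $e_1\to\dots\to e_H$, where $e_H=c_1$.
- Each exit in layer $u$ gets an extra action. It leads to $e_{u+1}$ with probability $1-\delta$ (the exit is *open*) and to $\bot_{u+1}$ otherwise (it is *closed*).
- The state $\bot_H$ is a *trap*. One action leaves it for $c_1$ with probability $\beta$ and otherwise stays. All other actions stay.
- Elsewhere, surplus actions duplicate a deterministic action.

The reward is $0$ in the trap and $1$ elsewhere. After unreachable states are removed, the MDP is communicating.

A *pass* consists of the $H$ steps starting from layer $0$. It *fails* if it ends in the trap. Let $\varphi$ be the least failure probability in this finite-horizon problem with $\ell$-step look-ahead.

**Lemma S3.** $\rho\,\delta^{\mathrm{score}}\le\varphi\le\delta^{\mathrm{score}}$.

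*Proof.* A pass is governed by a uniform realization $\omega$ and by independent open or closed statuses of the exits.

For the upper bound, follow a best walker until an open reachable exit is visible, and then go there and use it. An exposed exit in layer $u$ is visible and reachable at time $\max(0,u-\ell+1)$. Given $\omega$, failure therefore requires every exit exposed by that walker to be closed.

For the lower bound, take an optimal deterministic policy that observes only trees. Define a walker by running this policy as if all exits were closed. Some $\omega$ exposes at most $\mathrm{score}$ exits to this walker. With probability at least $\rho\,\delta^{\mathrm{score}}$, this $\omega$ occurs and those exits are closed. Every exit whose status appears in a tree along the walker's path is exposed. By induction on time, the real run then has the same observations as the simulated one, and it fails. ∎

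**Lemma S4.** *With $L=\ell+H$, we have $g=L/(L+\varphi/\beta)$.*

*Proof.* In the tree formulation, which is a finite MDP, some stationary policy is optimal. The tree seen at $c_1$ is deterministic, so visits to $c_1$ are renewal times. Each cycle earns exactly $L$. The average reward is $L$ divided by the expected cycle length, or $0$ if that expectation is infinite.

Let $G$ count the steps from time $L$ of the cycle up to and including the first success of the trap's random action. It depends only on the trap's table entries, and $\mathbb EG=1/\beta$. The cycle lasts at least $L+G\mathbf 1_{\rm fail}$ steps. Conditionally on the trap's entries, the pass fails with probability at least $\varphi$. So the expected length is at least $L+\varphi/\beta$. Equality is attained by playing each pass optimally and leaving the trap as early as possible. ∎

### Step 4: Creating the gap

Take an instance of Lemma S2 of size $N_0$, with $K\le N_0$, and an integer $k\ge3$. Set

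$$\delta=\rho\,4^{-k},\qquad\beta=2^k\delta^{K+1}/L.$$

If $\mathrm{score}\ge K+1$, then $1-g\le\varphi/(L\beta)\le2^{-k}$. If $\mathrm{score}\le K$, then $g\le L\beta/\varphi\le2^k\delta/\rho=2^{-k}$.

### Step 5: Choosing the discount factor

With $\tau$ as in Lemma S1, set $\lambda=2^{-k-2}/\tau$ and $\xi=2^{-k-2}\lambda/(n|\mathcal A|)$. Let $\mathcal M'$ have transition probabilities $(1-\xi)P(s'\mid s,a)+\xi/n$, all positive, and let $V'$ be its optimal discounted value function.

The two table laws differ by at most $\xi n|\mathcal A|$ in total variation. By contraction, $\|V'-V^*\|_\infty\le\xi n|\mathcal A|/\lambda=2^{-k-2}$. Lemma S1 then puts every entry of $V'$ within $2^{-k-1}$ of $g$. Applied to $\mathcal M'$, it shows that the value of $\mathcal M'$ under either criterion is also within $2^{-k-1}$ of $g$. That value is thus at least $1-2^{1-k}$ in one case and at most $2^{1-k}$ in the other.

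The numbers of states and actions do not depend on $k$, and every number used has $k\cdot\mathrm{poly}(N_0)$ bits. Hence $N\le k\cdot\mathrm{poly}(N_0)$. Taking for $k$ a large enough polynomial in $N_0$ gives $k-1\ge N^c$. This proves Theorems 1(i) and 2(i). ∎

### Proof of Proposition 3

(a) Add to $\mathcal M'$ an initial state with reward $0$, which offers a choice between entering $\mathcal M'$ and receiving $1/2$ forever. Whatever the forecast, the wrong choice loses at least $\gamma(1/2-2^{1-k})$. For large $k$, a $1/5$-optimal policy chooses wrongly with probability at most $0.45$. Its first action therefore decides the problem of Lemma S2 with bounded error.

(b) Start in layer $0$, make $e_H$ and the trap absorbing, and put $\delta=\rho/2$. Then $v_\gamma=1-\gamma^H\varphi$. For $\ell\ge3$, Lemma S3 gives $\varphi\le\delta^{K+1}$ or $\varphi\ge2\delta^{K+1}$, and polynomially many bits of $v_\gamma$ distinguish the cases.

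For $\ell=2$, take a bipartite graph with $m$ vertices on each side and none isolated. Let the right vertices be exits in layer $1$, and let $H=2$. Give the initial state one move per left vertex, equal to its neighborhood. Then $\varphi/\rho=\sum_j n_j\delta^j$, where $n_j<1/\delta$ counts the realizations in which these moves have $j$ distinct outcomes. The digit $n_m$ in base $1/\delta$ is the number of perfect matchings, which is #P-hard to compute (Valiant, 1979). ∎

## S3 Proof of Theorem 1(ii)

### Step 1: A fixed-point equation for laws

A *row* is an element $p\in\mathcal S^{\mathcal A}$. The row $\Theta(s,\cdot)$ has law $Q_s(p)=\prod_aP(p(a)\mid s,a)$. Let $U(s,\Theta)=\mathbb E_{\Theta'}V^*(s,\Theta,\Theta')$. By (1),

$$U(s,\Theta)=\mathbb E_{\Theta'}\max_a\{\lambda r(s,a)+\gamma U(\Theta(s,a),\Theta')\}.$$

The right side depends on $\Theta$ only through its row at $s$, so we may write $U(s,\Theta)=W(s,\Theta(s,\cdot))$. The variables $X_s=W(s,\Theta'(s,\cdot))\in[0,1]$ are therefore independent, and

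$$W(s,p)=\mathbb E\max_a\{\lambda r(s,a)+\gamma X_{p(a)}\},\qquad v_\gamma=\mathbb EX_{s_0}.\tag{S2}$$

For a family $\mu=(\mu_s)$ of finitely supported laws on $\mathbb R$, take independent $Y_s\sim\mu_s$ and define

$$F_\mu(s,p)=\mathbb E\max_a\{\lambda r(s,a)+\gamma Y_{p(a)}\},\qquad \bar\mu=\mathbb EY_{s_0}.$$

For rational $\mu$, the number $F_\mu(s,p)$ is computable in polynomial time: group the actions by successor and multiply distribution functions.

For a sign $\sigma\in\{+1,-1\}$ and an atom $y$ of $\mu_s$, put

$$\alpha^\sigma_\mu(s,y)=\Pr[\sigma Y_s\ge\sigma y],\qquad E^\sigma_\mu(s,y)=\{p:\sigma F_\mu(s,p)\ge\sigma y\}.$$

For $\eta\in(0,1]$ let $\Gamma(t)=(1+\eta)t/(1+\eta t)$. This is an increasing bijection of $[0,1]$ with $\Gamma(t)\ge t$ and $(1+\eta)^{-1}\le\Gamma'\le1+\eta$.

Call $\mu$ a *$\sigma$-certificate with slack $\eta$* if $Q_s(E^\sigma_\mu(s,y))\ge\Gamma(\alpha^\sigma_\mu(s,y))$ for every $s$ and every atom $y$ of $\mu_s$.

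### Step 2: Short certificates exist

**Lemma S5.** *Let $1/\varepsilon\ge2$ and $b\ge1$ be integers, and put $\zeta=2^{-b}$. There is an efficiently computable $\eta\ge1/\mathrm{poly}(N,b,1/\varepsilon)$ with the following property. For each $\sigma$, some rational $\sigma$-certificate $\mu$ with slack $\eta$ has length $\mathrm{poly}(N,b,1/\varepsilon)$ and satisfies $|\bar\mu-v_\gamma|\le3\varepsilon v_\gamma+4\zeta$.*

*Proof.* **Anchors.** Let $C$ consist of $0$, all rewards $r(s,a)$, and the $j/(4n)$-quantiles of each $X_s$ for $1\le j\le4n$. If an interval $I$ has $\Pr[X_s\in I]\ge1/(2n)$ for some $s$, then $I$ meets $C$. Indeed, its preimage under the quantile function is an interval of length at least $1/(2n)$.

On $[0,1]$ define the $1$-Lipschitz function $d$ and the convex function $\psi$ by

$$d(x)=\operatorname{dist}(x,C)+\lambda\zeta,\qquad\psi(x)=\int_0^x\frac{x-u}{d(u)}\,du.$$

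Summing over the points of $C$ gives

$$0\le\psi'\le2(1+n|\mathcal A|+4n^2)\ln\!\big(1+1/(\lambda\zeta)\big).$$

Let $\Lambda=\mathrm{poly}(N,b)$ be an integer upper bound on the right side. Set

$$\kappa=\frac\varepsilon\Lambda,\qquad\eta=\frac\kappa{300n},\qquad h(x)=x-\sigma\big(\varepsilon x-\kappa\psi(x)+2\zeta\big).$$

Then

$$\tfrac12\le h'\le\tfrac32,\qquad\sigma h''=\kappa/d,\qquad2\zeta\le\sigma(x-h(x))\le\varepsilon x+2\zeta.\tag{S3}$$

**Rounding.** Partition $[0,1]$ into at most $\Lambda/\eta+1$ cells according to $\lfloor\psi'(x)/\eta\rfloor$. If $x,x'$ share a cell, then

$$\eta\ge|\psi'(x)-\psi'(x')|\ge\frac{|x-x'|}{d(x)+|x-x'|},$$

so $|x-x'|\le2\eta\,d(x)$. On each cell, let $f$ be a constant dyadic number of polynomial length, within $\eta\lambda\zeta$ of the value of $h$ at one point of the cell. Then

$$|f(x)-h(x)|\le4\eta\,d(x).\tag{S4}$$

**The certificate.** Let $\mu_s$ have the same atoms as $f(X_s)$, with weights determined by

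$$\Gamma(\alpha^\sigma_\mu(s,y))=\Pr[\sigma f(X_s)\ge\sigma y].\tag{S5}$$

The right side is a sum of row probabilities, which have a common denominator of polynomial length. So $\mu$ has polynomial length.

By the bounds on $\Gamma'$, the density of $\mu_s$ with respect to the law of $f(X_s)$ lies in $[(1+\eta)^{-1},1+\eta]$. Let $R_s$ be this density evaluated at $f(X_s)$, and put $R=\prod_sR_s$. Then $\mathbb ER=1$ and $|R-1|\le2n\eta\le1$.

Since $0\in C$, (S3) and (S4) give $|f(x)-x|\le2\varepsilon x+3\zeta$. Hence $\bar\mu=\mathbb E[R_{s_0}f(X_{s_0})]$ is within $3\varepsilon v_\gamma+4\zeta$ of $v_\gamma$.

By (S5), $\mu$ is a $\sigma$-certificate as soon as

$$\sigma F_\mu(s,p)\ge\sigma f(W(s,p))\quad\text{for all }s,p.\tag{S6}$$

**Proof of (S6).** Fix $s,p$ and put $w=W(s,p)$. A *rule* chooses an action $a$ as a function of $(X_{s'})_{s'}$. Given a rule, use an independent coin to set $Z=r(s,a)$ with probability $\lambda$ and $Z=X_{p(a)}$ otherwise. By (S2), $\mathbb EZ\le w$, with equality for some rule. Moreover, $F_\mu(s,p)$ is the maximum over rules of

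$$G=\mathbb E\big[R\,\big(\lambda r(s,a)+\gamma f(X_{p(a)})\big)\big].$$

Fix a rule and let $\Delta=\mathbb E|Z-w|$. The interval $I=[w-2\Delta,w+2\Delta]$ contains $Z$ with probability at least $1/2$. So either $I$ contains a reward, or $\Pr[X_{s'}\in I]\ge1/(2n)$ for some $s'$. In both cases $I$ meets $C$, which gives

$$d(w)\le2\Delta+\lambda\zeta.\tag{S7}$$

We now make three estimates. First, each reward $r$ lies in $C$, so $\sigma(r-f(r))\ge\zeta$ by (S3) and (S4). Therefore

$$\sigma(G-f(w))\ge\lambda\zeta+\sigma\,\mathbb E[R\,(f(Z)-f(w))].$$

Second, (S7) gives $\mathbb E[d(Z)+d(w)]\le5\Delta+2\lambda\zeta$. Using (S4), the bounds on $R$, and $h'\le3/2$,

$$\big|\mathbb E[R\,(f(Z)-f(w))]-\mathbb E[h(Z)-h(w)]\big|\le8\eta(5\Delta+2\lambda\zeta)+3n\eta\Delta\le43n\eta\Delta+16\eta\lambda\zeta.$$

Third, Taylor's formula, Jensen's inequality for the convex map $t\mapsto t^2/(d(w)+t)$, and (S7) give

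$$\sigma\,\mathbb E[h(Z)-h(w)-h'(w)(Z-w)]\ge\frac\kappa2\,\mathbb E\frac{(Z-w)^2}{d(w)+|Z-w|}\ge\frac{\kappa\Delta^2}{2(3\Delta+\lambda\zeta)}\ge\frac{\kappa\Delta}6-\frac{\kappa\lambda\zeta}{18}.$$

Since $43n\eta\le\kappa/6$ and $16\eta+\kappa/18\le1$, the three estimates combine to

$$\sigma(G-f(w))\ge\sigma h'(w)(\mathbb EZ-w).$$

For $\sigma=+1$, take a rule with $\mathbb EZ=w$ to get $F_\mu(s,p)\ge f(w)$. For $\sigma=-1$, the right side is nonnegative for every rule, so $F_\mu(s,p)\le f(w)$. This proves (S6). ∎

### Step 3: Two conflicting claims

**Lemma S6.** *Given rational families $\mu,\nu$ with $\bar\mu>\bar\nu$, one can find in polynomial time a state $s$ and atoms $x$ of $\mu_s$ and $y$ of $\nu_s$ such that*

$$\alpha^+_\mu(s,x)+\alpha^-_\nu(s,y)>1\qquad\text{and}\qquad E^+_\mu(s,x)\cap E^-_\nu(s,y)=\emptyset.$$

*Proof.* For each $s$, couple $Y_s\sim\mu_s$ and $Y'_s\sim\nu_s$ by applying their quantile functions to one uniform variable. Do this independently across states. If $(Y_s,Y'_s)=(x,y)$ has positive probability, then $(s,x,y)$ satisfies the displayed inequality.

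Among all triples satisfying that inequality, choose one maximizing $t=x-y$. Then $Y_{s'}\le Y'_{s'}+t$ almost surely for every $s'$. Since $\bar\mu>\bar\nu$, we have $t>0$. Hence $F_\mu\le F_\nu+\gamma t<F_\nu+t$ everywhere. A row in both events would satisfy $F_\mu(s,p)\ge F_\nu(s,p)+t$, which is impossible. ∎

### Step 4: The algorithm

We use two published results.

**Fact A** (Goldwasser and Sipser, 1986; see also Bogdanov and Trevisan, 2006). There is a polynomial-time verifier that takes a Boolean circuit, a rational $t>0$, unary integers $1/\eta'$ and $e$, a public random string, and a proof. It has the following guarantees, each with probability at least $1-2^{-e}$ over the string. If the circuit accepts at least $(1+\eta')t$ inputs, some proof is accepted. If it accepts fewer than $t$ inputs, no proof is accepted.

**Fact B** (Fortnow et al., 2008). Consider a zero-sum game whose $0/1$ payoff matrix is given by a Boolean circuit. Its value can be approximated within $1/3$ by a zero-error randomized algorithm with an NP oracle, in expected polynomial time.

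Fix an integer $1/\varepsilon\ge20$ and a rational $\theta\in(0,1]$. We describe a test that distinguishes $v_\gamma\ge(1+10\varepsilon)\theta$ from $v_\gamma\le(1-10\varepsilon)\theta$. Apply Lemma S5 with $b=\lceil\log_2(1/(\varepsilon\theta))\rceil$. In the first case there is a short $(+)$-certificate with $\bar\mu>\theta$. In the second there is a short $(-)$-certificate with $\bar\mu<\theta$.

**Proofs of lower bounds.** If $J$ is a common denominator of $P$, a row with law $Q_s$ is a polynomial-time function of a uniform element of $\{1,\dots,J\}^{\mathcal A}$. Fact A, with $\eta'=\eta/5$, therefore applies to claims of the form

$$Q_s(E^\sigma_\mu(s,y))\ge\min\{\alpha^\sigma_\mu(s,y),\,2/3\}.\tag{S8}$$

There are only $2^{\mathrm{poly}(N,b,1/\varepsilon)}$ such claims with $\mu$ within the length bound of Lemma S5. Choose $e$ polynomially large and draw one random string. By a union bound, the guarantees of Fact A hold for all these claims at once, except with exponentially small probability. Assume they do.

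No false claim then has an accepted proof. All the claims of a true certificate have accepted proofs, because $\Gamma$ is increasing and $\Gamma(t)\ge(1+\eta/5)t$ for $t\le2/3$.

**The game.** Player $\sigma$ submits a family $\mu$ within the length bound, satisfying $\sigma(\bar\mu-\theta)>0$, with accepted proofs of (S8) for all its states and atoms. An invalid submission loses to a valid one. If both are invalid, player $-$ wins.

If both are valid, the referee applies Lemma S6. It obtains disjoint events $E^+,E^-$ at some state $s$, and numbers with $\alpha^++\alpha^->1$. Player $+$ wins exactly when $\alpha^+<\alpha^-$. This payoff is computable in polynomial time.

Suppose player $\sigma$ submits a true certificate and the opponent's submission is valid. Then $Q_s(E^\sigma)\ge\alpha^\sigma$, and so

$$\min\{\alpha^{-\sigma},2/3\}\le Q_s(E^{-\sigma})\le1-\alpha^\sigma<\alpha^{-\sigma}.$$

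This forces $\alpha^{-\sigma}>2/3$ and $\alpha^\sigma\le1/3$, so player $\sigma$ wins. The game thus has value $1$ for player $+$ in the first case and $0$ in the second. Fact B distinguishes the two.

**Search.** Output $0$ if no positive reward is reachable. Otherwise run the test at $\theta_j=(1-\varepsilon)^j$ for $j=0,1,\dots$, and output the first $\theta_j$ at which it reports the first case.

By (S1), $\mathrm{poly}(N)/\varepsilon$ tests suffice, and with high probability all of them are correct. Then $v_\gamma>(1-10\varepsilon)\theta_j$. Also $v_\gamma<(1+10\varepsilon)\theta_{j-1}$ if $j\ge1$, and $v_\gamma\le\theta_0$ always. So $\theta_j=(1\pm O(\varepsilon))v_\gamma$. Rescaling $\varepsilon$ and stopping after a polynomial time limit completes the proof. ∎

## S4 Proof of Theorem 2(ii)

### Step 1: Short descriptions of value functions

All norms are sup norms on $\mathcal X$. Put $J=k+\lceil\log_2(1/\lambda)\rceil+1$, and let $\mathcal G$ be the set of multiples of $2^{-J-3}$ in $[0,1]$. Choose an integer $M>32\ell^2\ln(2|\mathcal X|)$ with $M\le\mathrm{poly}(N)$.

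A *description* is a sequence $(\Sigma_j,F_j)_{j=1}^J$. Here $\Sigma_j$ is a list of $M$ tables, and $F_j:\mathcal S\times\Sigma_j^\ell\to\mathcal G$ is extended by zero to $\mathcal X$. Since $\ell$ is fixed, a description has length $\mathrm{poly}(N,k)$.

A description defines functions $U_0,\dots,U_J:\mathcal X\to\mathcal G$. Start with $U_0=0$. Given $U_{j-1}$, define

$$(B_jF)(x)=\max_a\Big\{\lambda r(s,a)+\gamma\,\mathbb E_\Theta U_{j-1}(x^a,\Theta)+\frac\gamma M\sum_{\Theta\in\Sigma_j}(F-U_{j-1})(x^a,\Theta)\Big\}.$$

Let $U_j(x)$ be the point of $\mathcal G$ nearest to $(B_j^\ell F_j)(x)$, with ties broken downward.

The operator $B_j$ is nonexpansive. Each application shifts one table out of the forecast and appends a table from $\Sigma_j$. Consequently $B_j^\ell F$ depends only on the restriction of $F$ to $\mathcal S\times\Sigma_j^\ell$.

**Lemma S7.** *Some description satisfies $\|U_j-V^*\|\le2^{-j}$ for all $j\le J$.*

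*Proof.* The claim holds for $j=0$. Suppose that $\|U_{j-1}-V^*\|\le e:=2^{1-j}$, and draw $\Sigma_j$ as $M$ independent random tables.

Fix $y\in\mathcal S\times\Omega^{\ell-1}$. By Hoeffding's inequality, the sample mean of $(V^*-U_{j-1})(y,\cdot)$ differs from its expectation by more than $e/(4\ell)$ with probability at most $2\exp(-M/(32\ell^2))<1/|\mathcal X|$. So some list $\Sigma_j$ is accurate for all $y$.

For this list, $\|B_jV^*-V^*\|\le e/(4\ell)$. Nonexpansiveness gives $\|B_j^\ell V^*-V^*\|\le e/4$.

Let $F_j$ be $V^*$ rounded to $\mathcal G$ on $\mathcal S\times\Sigma_j^\ell$. Since $B_j^\ell$ reads only this set, $\|B_j^\ell F_j-B_j^\ell V^*\|\le e/8$. As $V^*$ takes values in $[0,1]$, the final rounding adds at most $e/8$ to the error. Thus $\|U_j-V^*\|\le e/2$. ∎

### Step 2: Finding a good description

Given a description, $U_J(x)$ can be evaluated by a recursion of depth $O(\ell J)$. Each level stores an augmented state, counters over actions and tables, and partial sums and maxima. These numbers have polynomial length, because each $U_j$ takes values in $\mathcal G$ and the table probabilities have a common denominator of polynomial length. So $U_J(x)$ and $\|BU_J-U_J\|$ are computable in polynomial space.

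Enumerate descriptions until one satisfies $\|BU_J-U_J\|\le\lambda2^{-k}$. The search succeeds, since the description of Lemma S7 has residual at most $2^{1-J}\le\lambda2^{-k}$. For any description that passes, contraction gives

$$\|U_J-V^*\|\le\|BU_J-U_J\|/\lambda\le2^{-k}.$$

Output $\mathbb E\,U_J(s_0,\Theta_1,\dots,\Theta_\ell)$, which is again computable in polynomial space. It is within $2^{-k}$ of $v_\gamma$. ∎
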